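\documentclass{amsart}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Zw}{Z^R_w}
\newcommand{\Zd}{Z^R_{\mathrm{diff}}}

\begin{document}

\title[Limits of Hub Down-Weighting]{Limits of Hub Down-Weighting for Graph-based Two-Sample Tests on Separated Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai and Chu protect graph-based two-sample tests from hubs by weighting each edge by the reciprocal of its larger endpoint degree, so that no node carries total weight above one. We determine how far a $k$-minimum spanning tree or $k$-nearest neighbor graph, with $k$ fixed, can be flattened before the tests lose consistency. Our alternatives change the proportions of well-separated subpopulations and leave one subpopulation, the background, unchanged. The lower bounds take the background to be low-dimensional. They cover all weights in $[0,1]$ that stay bounded away from zero between nodes of bounded degree.

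Suppose the changed subpopulations have i.i.d.\ coordinates with a density, all moments finite and kurtosis $\kappa$, and the dimension is at least a power of the sample size $N$. The Bai--Chu tests are consistent if $\kappa<33$. If $\kappa>33$, their power tends to the significance level, and no weighting with bounded node totals is consistent. In that range we find the exact exponent of the smallest bound on node totals that permits consistency, and simple capped weights attain it. For multivariate $t$ subpopulations with at least three degrees of freedom and dimension at least $N$, no weighting both keeps the null variance of order $N$ and is consistent. In the worst case, the Bai--Chu tests first become inconsistent at dimension of order $\log N$.
\end{abstract}

\maketitle

\section{Introduction}

We consider the two-sample problem when the dimension $d$ grows with the total sample size $N=n_1+n_2$. Independent samples
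$$\{\mathbf X_1,\dots,\mathbf X_{n_1}\}\quad\text{and}\quad\{\mathbf Y_1,\dots,\mathbf Y_{n_2}\}$$
are drawn from distributions $F_X$ and $F_Y$ on $\mathbb R^d$, and the null hypothesis is $F_X=F_Y$. Graph-based tests build a similarity graph on the pooled observations and count the edges within each sample. They originate with \cite{FR} for the minimum spanning tree and with \cite{Schilling,Henze} for nearest neighbors. The statistics now in common use were introduced in \cite{CF,CCS,CC}.

In high dimensions these graphs contain hubs, that is, nodes of very large degree \cite{NRT,RNI}. Hubs inflate the null variance of the edge counts. One remedy is to rebuild the graph with a penalty on degrees \cite{ZC}. Bai and Chu \cite{BC} keep the graph and give the edge between nodes of degrees $d_i$ and $d_j$ the weight $1/\max(d_i,d_j)$. They derive a limiting null distribution and report substantial gains in simulated power. They also state that the tests are consistent against fixed alternatives, and they leave the optimal choice of weights open.

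The available power theory mostly concerns unweighted counts. In fixed dimension, consistency and detection thresholds are studied in \cite{HP,Bhattacharya,Kanekar,Athreya}. Failures of the classical tests when $d\to\infty$ with $N$ fixed are examined in \cite{SBG}. The closest power analysis is that of Chen \cite{Chen}, who finds the variance inflation and, for a range of $d\asymp\log N$, the local power of the unweighted test on the directed nearest neighbor graph of Gaussian data. To our knowledge, no earlier result limits what down-weighting can achieve.

In this paper we prove such limits, together with matching constructions. The obstruction appears when the population is heterogeneous. If one subpopulation has pronounced hubs and another does not, flattening removes almost all of the weight from the first. A change in the first is then hidden by the noise in the second, even when the unweighted tests detect it with power tending to one. For well-separated subpopulations, we show that this effect is governed by a truncated count of nearest neighbor occurrences, and we evaluate that count.

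Section \ref{sec:framework} describes the tests and the alternatives, gives an example and summarizes the results. Section \ref{sec:weights} determines how much weight survives flattening, and Section \ref{sec:asymptotic} converts this into statements about power. Section \ref{sec:performance} contains the thresholds and Section \ref{sec:discussion} discusses their scope. Proofs are in the appendices.

\section{Graph-based Testing Framework}\label{sec:framework}

\subsection{Background}

Throughout, $k\ge1$ is fixed and $n_1/N\to\lambda\in(0,1)$. We abbreviate ``with probability tending to one'' to w.h.p. The similarity graph $G$ is built from Euclidean distances and is one of the following.
\begin{itemize}
\item The $k$-NNG joins two observations if either is among the $k$ nearest neighbors of the other.
\item The $k$-MST is $\cT_1\cup\dots\cup\cT_k$, where $\cT_\ell$ is the minimum spanning forest of the complete graph with the edges of $\cT_1,\dots,\cT_{\ell-1}$ removed.
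\end{itemize}
All results hold for both graphs.

A \emph{weighting} assigns numbers $w_{ij}\in[0,1]$ to the edges of $G$. It may depend on $N$ and on the pooled observations in any way, but not on the sample labels. Write
$$s_i=\sum_{j:(i,j)\in G}w_{ij},\quad T=\sum_{(i,j)\in G}w_{ij},\quad S_1=\sum_{(i,j)\in G}w_{ij}^2,\quad V=\sum_{i=1}^N(s_i-\bar s)^2,$$
where $\bar s$ is the mean of the $s_i$, and let $s_{\max}=\max_i s_i$.

Let $R_1^w$ and $R_2^w$ be the total weights of the edges within the two samples. Put $p=(n_1-1)/(N-2)$ and $q=1-p$. Under the permutation distribution, \cite[Lemma 1]{BC} gives
\begin{equation}\label{eq:var}
\begin{split}
\Var(R_1^w-R_2^w)&=\frac{n_1n_2}{N(N-1)}\,V,\\
\Var(qR_1^w+pR_2^w)&=D_N\Big\{S_1-\frac{\sum_i s_i^2}{N-2}+\frac{2T^2}{(N-1)(N-2)}\Big\},
\end{split}
\end{equation}
where $D_N=n_1n_2(n_1-1)(n_2-1)/[N(N-1)(N-2)(N-3)]$. Let $\Zd$ and $\Zw$ be these two combinations, standardized by their permutation means and variances, with $0/0=0$. The test statistics are
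$$S_R=(\Zw)^2+(\Zd)^2,\qquad M_R=\max(\Zw,|\Zd|).$$

At level $\alpha$ their asymptotic critical values are $\chi^2_{2,1-\alpha}$ and the solution $h_\alpha$ of $\Phi(h)\{2\Phi(h)-1\}=1-\alpha$. Our statements hold for both statistics, with either asymptotic or permutation critical values. A test is \emph{consistent} if its power tends to one at every fixed level.

\subsection{Separated mixtures}

The alternatives change the relative abundance of subpopulations.

\begin{assumption}\label{as:mix}
For a fixed $L$ and fixed mixing proportions,
$$F_X=\sum_{c=0}^L\pi_c^XH_c,\qquad F_Y=\sum_{c=0}^L\pi_c^YH_c,$$
where $\pi_0^X=\pi_0^Y\in(0,1)$ and $\pi_c^X\ne\pi_c^Y$ for $c\ge1$. The dimension and the components $H_c$ may depend on $N$. Interpoint distances are almost surely distinct. W.h.p., every distance between observations from the same component is smaller than every distance between observations from different components.
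\end{assumption}

The last condition can always be arranged by translating the components. Let $\cC_c$ be the \emph{cluster} of observations drawn from $H_c$, and let $\cC=\cC_1\cup\dots\cup\cC_L$. We call $H_0$ the \emph{background}. It is \emph{low-dimensional} if it lies in an affine subspace whose dimension does not depend on $N$. The change is \emph{exclusive} if $\pi_c^X\pi_c^Y=0$ for all $c\ge1$, so that each changed subpopulation occurs in only one sample.

\subsection{A limitation of the robust tests}\label{sec:example}

Take $d=N$. Let $H_0=\mathcal N(\mathbf 0_d,\mathbf I_d)$. For $c=1,2$, let $H_c$ be the law of $c\mathbf 1_d+\exp(\mathcal N(\mathbf 0_d,\mathbf I_d))$, where the exponential is taken coordinatewise. Set
$$F_X=\tfrac12H_0+\tfrac12H_1,\qquad F_Y=\tfrac12H_0+\tfrac12H_2.$$
Thus half of the population moves by one unit in every coordinate.

Since all moments are finite, the squared distances divided by $d$ converge to their means, uniformly over pairs. These means are at most $2e(e-1)$ within components and at least $2e(e-1)+1$ between components. Hence Assumption \ref{as:mix} holds. The unweighted tests are consistent, by Theorem \ref{th:free}(a) below. With the weights $1/\max(d_i,d_j)$, Corollary \ref{co:two} shows that $S_R\xrightarrow{\mathcal D}\chi_2^2$ \emph{under this alternative}, and the power of both robust tests tends to $\alpha$.

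\subsection{Contribution}

We show that this failure is a cost of flattening itself. The following statements are made under Assumption \ref{as:mix}. The negative ones assume a low-dimensional background, and weights that stay bounded away from zero between nodes of bounded degree.
\begin{enumerate}
\item Suppose the changed components have i.i.d.\ coordinates with a density, all moments finite and kurtosis $\kappa$, and $d$ is at least a power of $N$. For $0\le\gamma<1$, consistency under the constraint $s_{\max}\le N^\gamma$ is possible if $\gamma>\gamma^*(\kappa)$ and impossible if $\gamma<\gamma^*(\kappa)$, where
\begin{equation}\label{eq:gamma}
\gamma^*(\kappa)=\frac{\kappa-1-4\sqrt{2(\kappa-1)}}{2(\kappa+3)}
\end{equation}
(Theorem \ref{th:iid}). This exponent changes sign at $\kappa=33$. The Bai--Chu weights succeed below $33$, and no weighting with bounded $s_{\max}$ succeeds above it.
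\item For multivariate $t$ components with at least three degrees of freedom and $d\ge N$, null variance of order $N$ is incompatible with consistency. Any larger order of variance is compatible with consistency against all exclusive changes (Theorem \ref{th:free}).
\item The Bai--Chu tests are always consistent if $d\le1.24\log_2N$, and can have limiting power $\alpha$ if $d\ge5\log_2N$ (Theorem \ref{th:dim}).
\end{enumerate}

\section{Weights with bounded load}\label{sec:weights}

\begin{definition}
A weighting has \emph{load at most $B$} if $s_{\max}\le B$. It is \emph{proper} if for every $D$ there is $\varepsilon_D>0$, not depending on $N$, such that $w_{ij}\ge\varepsilon_D$ whenever $\max(d_i,d_j)\le D$.
\end{definition}

These notions express the two design goals of \cite{BC}: to limit the influence of hubs and to preserve the other edges. Without the second, the load could be lowered by rescaling all weights, which does not affect the tests. Every fixed positive decreasing function of the two degrees is proper once its largest value is normalized to one.

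For $B=B_N\ge1$, define the \emph{capped weights}
\begin{equation}\label{eq:cap}
w_{ij}=\min\Big\{1,\frac{B}{\max(d_i,d_j)}\Big\}.
\end{equation}
They are proper and have load at most $B$. The choice $B=1$ gives the Bai--Chu weights and $B=N$ gives the unweighted tests.

Let $r_j$ be the number of observations that have observation $j$ among their $k$ nearest neighbors. Define
$$\Lambda_B=\sum_{j\in\cC}\min(r_j,B).$$
In particular, $\Lambda_1$ counts the observations in $\cC$ that occur as a near neighbor at all. Let $T_\cC$ be the total weight of the edges with an endpoint in $\cC$, and let $\mathcal K_d$ be the kissing number of $\mathbb R^d$.

\begin{lemma}\label{le:graph}
Under Assumption \ref{as:mix}, the following hold w.h.p., simultaneously for all $B\ge1$ and with implied constants that do not depend on $N$ or $B$.
\begin{enumerate}[(a)]
\item $G$ consists of the graphs built separately on $\cC_0,\dots,\cC_L$ and at most $K=2k^2(L+1)$ further edges.
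\item Every weighting with load at most $B$ has $T_\cC\lesssim\Lambda_B$.
\item The capped weights have $T_\cC\gtrsim\Lambda_B$.
\item Every $r_j$ is at most $k\mathcal K_d$. If the background is low-dimensional, the degrees in $\cC_0$ are bounded, and so every proper weighting has $S_1\asymp N$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:graph}. For a given load, the capped weights therefore retain the most weight, up to a constant factor. When $B=1$, this is close to a result of McGregor and Vorotnikova \cite{MV}, who approximate maximum matchings in graphs of bounded arboricity by similar degree-based weights.

\section{Asymptotic behavior under the alternative}\label{sec:asymptotic}

\begin{definition}
The change is \emph{masked} if, at every level $\alpha$, the upper limits of the powers of $S_R$ and $M_R$ are at most
$$P(\chi_3^2>\chi^2_{2,1-\alpha})\quad\text{and}\quad1-\Phi(h_\alpha)\big(1-e^{-h_\alpha^2/2}\big),$$
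respectively. It is \emph{completely masked} if $(\Zw,\Zd)\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,\mathbf I_2)$ under the alternative and both powers tend to $\alpha$.
\end{definition}

At $\alpha=0.05$ both bounds are below $0.13$. The third degree of freedom arises because a general weighting may react to the random cluster sizes.

\begin{lemma}\label{le:power}
Under Assumption \ref{as:mix}, consider any weighting.
\begin{enumerate}[(a)]
\item If $T_\cC+s_{\max}=o_P(\sqrt{S_1})$, the change is masked. It is completely masked if, in addition, there are weights $w^0$ on the edges inside $\cC_0$, computed from the unlabeled observations in $\cC_0$ alone, such that $\sum|w_{ij}-w^0_{ij}|=o_P(\sqrt{S_1})$ over these edges.
\item If $T_\cC/\sqrt{S_1}\xrightarrow{P}\infty$, and either the change is exclusive or $s_{\max}=o_P(T_\cC)$, both tests are consistent.
\item If the background is low-dimensional, the weighting is proper and $T_\cC=O_P(\sqrt N)$, then $S_R=O_P(1)$ and neither test is consistent.
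\end{enumerate}
\end{lemma}

Combining the two lemmas gives a criterion in terms of $\Lambda_B$.

\begin{theorem}\label{th:criterion}
Suppose Assumption \ref{as:mix} holds and $B=B_N\ge1$.
\begin{enumerate}[(a)]
\item If a weighting has load at most $B$ and $\Lambda_B/\sqrt{S_1}\xrightarrow{P}0$, the change is masked. If that weighting is \eqref{eq:cap}, the change is completely masked.
\item If the capped weights satisfy $\Lambda_B/\sqrt{S_1}\xrightarrow{P}\infty$, and either the change is exclusive or $B=o_P(\Lambda_B)$, they give consistent tests.
\end{enumerate}
\end{theorem}

Lemma \ref{le:power} and Theorem \ref{th:criterion} are proved in Appendix \ref{app:power}.

\section{Performance Analysis}\label{sec:performance}

\subsection{Independent coordinates}

\begin{assumption}\label{as:iid}
We have $d\ge N^{\epsilon_0}$ for some $\epsilon_0>0$. Each $H_c$ with $c\ge1$ is a translate of the law of a vector with i.i.d.\ coordinates. The coordinate distribution may depend on $c$ but not on $N$, has a density, and has finite moments of all orders. The smallest kurtosis (fourth standardized moment) among these $L$ distributions is $\kappa$.
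\end{assumption}

The density forces $\kappa>1$. For $0\le\gamma\le1$ define
\begin{equation}\label{eq:tau}
\tau(\kappa,\gamma)=1-\frac{\big(\sqrt{(\kappa+3)(1-\gamma)}-2\big)_+^2}{\kappa-1},
\quad\text{so that}\quad
\tau(\kappa,0)=\frac4{2+\sqrt{\kappa+3}}.
\end{equation}
The sign of $\tau(\kappa,\gamma)-1/2$ is that of $\gamma-\gamma^*(\kappa)$, with $\gamma^*$ as in \eqref{eq:gamma}.

\begin{theorem}\label{th:iid}
Suppose Assumptions \ref{as:mix} and \ref{as:iid} hold, $0\le\gamma<1$, and $1\le B=N^{\gamma+o(1)}$. Then $\Lambda_B=N^{\tau(\kappa,\gamma)+o_P(1)}$, and the following hold.
\begin{enumerate}[(a)]
\item If $\gamma<\gamma^*(\kappa)$ and the background is low-dimensional, the change is masked for every proper weighting with load at most $B$. It is completely masked for the capped weights.
\item If $\gamma>\gamma^*(\kappa)$, the capped weights give consistent tests for every background.
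\end{enumerate}
In particular, the Bai--Chu tests are consistent if $\kappa<33$. If $\kappa>33$ and the background is low-dimensional, their power tends to $\alpha$, and no proper weighting with load $N^{o(1)}$ is consistent.
\end{theorem}

The proof is in Appendix \ref{app:iid}.

\begin{remark}
The barrier at $33$ can be stated without any normalization. Nonnegative weights, not all zero, can be rescaled to have $s_{\max}=1$. By Theorem \ref{th:criterion}(a), the change is therefore masked whenever $s_{\max}/\sqrt{S_1}=o_P(1/\Lambda_1)$. For equal weights on a regular graph of bounded degree, this ratio has order $N^{-1/2}$. Under Assumptions \ref{as:mix} and \ref{as:iid} with $\kappa>33$, any weights that bring the ratio down to $N^{-1/2+o(1)}$ mask the change, whatever the background.
\end{remark}

The Bai--Chu tests can also fail when the background is high-dimensional.

\begin{corollary}\label{co:two}
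Suppose Assumptions \ref{as:mix} and \ref{as:iid} hold, and $H_0$ also has the form in Assumption \ref{as:iid}, with kurtosis $\kappa_0$. The Bai--Chu tests are consistent if
$$\sqrt{\kappa+3}<2+2\sqrt{\kappa_0+3},$$
and the change is completely masked if the reverse strict inequality holds. For a Gaussian background the threshold is $\kappa=25+8\sqrt6\approx44.6$.
\end{corollary}

Another way to weaken the down-weighting is to lower the power of the degree.

\begin{corollary}\label{co:power}
Suppose Assumptions \ref{as:mix} and \ref{as:iid} hold, and $w_{ij}=\max(d_i,d_j)^{-\beta}$ with $0<\beta\le1$. If $\kappa<33$, the tests are consistent. If $\kappa>33$, put
$$\beta^*(\kappa)=\frac14\Big(3-\sqrt{\frac{\kappa-33}{\kappa-1}}\Big)\in\Big(\frac12,\frac34\Big).$$
The tests are consistent if $\beta<\beta^*(\kappa)$. The change is completely masked if $\beta>\beta^*(\kappa)$ and the background is low-dimensional.
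\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}. Table \ref{tab:values} gives some numerical values. Its third row is the baseline log-normal distribution in the power study of \cite{BC}, which lies just below the threshold $33$. Its last row is the distribution used in Section \ref{sec:example}.

\begin{table}[ht]
\caption{Exponents for several coordinate distributions. A dash indicates $\kappa<33$.}\label{tab:values}
\centering
\begin{tabular}{lcccc}
\toprule
Coordinate distribution & $\kappa$ & $\tau(\kappa,0)$ & $\gamma^*(\kappa)$ & $\beta^*(\kappa)$\\
\midrule
Uniform & 1.8 & 0.954 & -- & --\\
Normal & 3 & 0.899 & -- & --\\
Log-normal, log-variance $0.6$ & 30.1 & 0.516 & -- & --\\
Log-normal, log-variance $1$ & 113.9 & 0.312 & 0.226 & 0.538\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Arbitrary components and the null variance}

As $\kappa\to\infty$, both $\gamma^*$ and $\beta^*$ tend to $1/2$. The next theorem identifies $\sqrt N$ as the exact boundary for the load when the components are unrestricted and the change is exclusive. It also limits the removal of variance inflation, which is a stated purpose of the weights in \cite{BC}. For comparison, the null variances of the edge counts are $O(N)$ on a graph of bounded degree.

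\begin{theorem}\label{th:free}
Suppose Assumption \ref{as:mix} holds.
\begin{enumerate}[(a)]
\item Let the change be exclusive. The capped weights give consistent tests if $B/\sqrt N\to\infty$. For any $\omega_N\to\infty$, so do the proper weights
$$w_{ij}=\min\Big\{1,\sqrt{\omega_N/\max(d_i,d_j)}\Big\},$$
and for these $\Var(R_1^w)+\Var(R_2^w)=O(N\omega_N)$.
\item Let the background be low-dimensional and $d\ge N$. Let $H_1,\dots,H_L$ be translates of the spherical multivariate $t$ distribution with a fixed number $\nu\ge3$ of degrees of freedom. Neither test is consistent for any proper weighting with $s_{\max}=O_P(\sqrt N)$. In particular, neither is consistent for any proper weighting with $\Var(R_1^w)+\Var(R_2^w)=O_P(N)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:free}.

\subsection{The dimension at which consistency is lost}

\begin{theorem}\label{th:dim}
Suppose Assumption \ref{as:mix} holds.
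\begin{enumerate}[(a)]
\item If $d\le1.24\log_2N$, the Bai--Chu tests are consistent.
\item If $d\ge5\log_2N$, there is a distribution $H$ on $\mathbb R^d$, depending on $N$, with the following property. When $H_1,\dots,H_L$ are translates of $H$ and the background is low-dimensional, the change is masked for every proper weighting with bounded load, and completely masked for the Bai--Chu weights.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:dim}.

\section{Discussion}\label{sec:discussion}

In the setting of Theorem \ref{th:iid}, the weights $1/\max(d_i,d_j)$ attain the best kurtosis threshold available to proper weightings of bounded load. Going beyond that threshold requires leaving hubs of polynomial weight in the graph, and the capped weights do so with the smallest possible exponent.

The results suggest two alternatives for heterogeneous data. Capping at $B=\sqrt N\log N$ gives consistency in the settings of Theorems \ref{th:iid} and \ref{th:free}(a). The weights $\max(d_i,d_j)^{-1/2}$ keep the null variance of order $N$, and their exponent is below $\beta^*(\kappa)$ for every $\kappa>33$, although they fail in Theorem \ref{th:free}(b). We do not claim that either choice is better against the subtle changes in homogeneous populations that are simulated in \cite{BC}.

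Our alternatives vary with $N$, so the negative results do not contradict consistency against a fixed pair of distributions. The results are asymptotic, and masking may require very large samples when the competing exponents are close. We have not settled the boundary cases of Theorem \ref{th:iid} and its corollaries, such as $\kappa=33$, or the constant in Theorem \ref{th:dim}. Growing $k$ and overlapping components also remain open.

\appendix

\section{Proof of Lemma \ref{le:graph}}\label{app:graph}

In all appendices we work on the event that the clusters are separated and each has size of order $N$. This event holds w.h.p.

We use two facts about either graph built on any $n>k$ points. First, every set of $m$ nodes spans at most $km$ edges. Second, the graph contains the $k$-NNG. Indeed, $\cT_\ell$ contains the shortest remaining edge at each node, so by induction $\cT_1\cup\dots\cup\cT_\ell$ contains the $\ell$ shortest edges at each node.

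\emph{Part (a).} The $k$ nearest neighbors of each observation lie in its own cluster. This proves the claim for the $k$-NNG and shows that $r_j$ can be computed within clusters.

For the $k$-MST, Kruskal's algorithm examines all within-cluster edges first. By induction on $\ell$, the restriction of $\cT_\ell$ to a cluster is that cluster's own $\ell$th forest. Suppose this forest has $b$ components, and choose one node from each. All $b(b-1)/2$ pairs of chosen nodes lie in earlier forests, which contain at most $(\ell-1)(b-1)$ such pairs. Hence $b\le2k$, and $\cT_\ell$ has fewer than $2k(L+1)$ edges between clusters.

\emph{Part (b).} Fix a cluster with $n$ points, and let $\Lambda=\sum_j\min(r_j,B)$ over this cluster. Assign each edge of the $k$-NNG to an endpoint that is among the $k$ nearest neighbors of the other endpoint. The edges assigned to $j$ have total weight at most $\min(r_j,B)$.

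The $k$-NNG has $kn-M$ edges, where $M$ is the number of pairs of mutual neighbors. So the cluster contains at most $M$ other edges of $G$. Both nodes of a mutual pair have $r_j\ge1$, and each node lies in at most $k$ mutual pairs. Therefore $M\le k\Lambda/2$. Summing over clusters gives $T_\cC\le(1+k/2)\Lambda_B+K$, and $\Lambda_B\ge1$.

\emph{Part (c).} By (a), the edges between clusters multiply degrees by at most $1+K$. It thus suffices to treat the capped weights of a single cluster's own graph. Let $U=\{j:d_j>4kB\}$, and let $e_0$ be the number of edges with no endpoint in $U$. Each of these edges has weight at least $1/(4k)$.

For $j\in U$, let $e_j$ be the number of its neighbors in $U$, so that $\sum_{j\in U}e_j\le2k|U|$. The edges with exactly one endpoint in $U$ have total weight
$$\sum_{j\in U}(d_j-e_j)\frac B{d_j}\ge B|U|-\frac{2k|U|}{4k}\ge\frac{B|U|}2.$$
On the other hand, $\sum_{j\notin U}r_j\le k|U|+2e_0$. Hence
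$$\Lambda\le(k+1)B|U|+2e_0\le8k\Big(\frac{B|U|}2+\frac{e_0}{4k}\Big),$$
and the total weight is at least $\Lambda/(8k)$.

\emph{Part (d).} We use the classical cone argument; see \cite{MTTV}. Fix a node $j$ and a set $I$ of other nodes. Repeatedly remove from $I$ the remaining node $i$ farthest from $j$, together with all remaining nodes whose direction from $j$ is at an angle less than $60^\circ$ from that of $i$. This splits $I$ into at most $\mathcal K_d$ groups. Every other node $l$ in the group of $i$ is closer to $i$ than $j$ is.

If $I$ is the set counted by $r_j$, each group has at most $k$ nodes. Thus $r_j\le k\mathcal K_d$, which also bounds the degrees of the $k$-NNG.

If $I$ is the set of neighbors of $j$ in $\cT_\ell$, then $(i,l)$ must lie in an earlier forest. Otherwise $(i,j)$ would be the longest side of a triangle available at stage $\ell$. Writing $\Delta_\ell$ for the maximum degree of $\cT_1\cup\dots\cup\cT_\ell$, we obtain $\Delta_\ell\le\Delta_{\ell-1}+\mathcal K_d(1+\Delta_{\ell-1})$.

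Apply these bounds in the subspace that contains a low-dimensional background, and use (a). The degrees in $\cC_0$ are bounded. Since $\cC_0$ contains at least $k|\cC_0|/2$ edges, a proper weighting has $N\lesssim S_1\le kN$. \qed

\section{Proofs of Lemma \ref{le:power} and Theorem \ref{th:criterion}}\label{app:power}

\subsection{Preliminaries}

Put $\theta=\lambda(1-\lambda)$. Let $\xi_i$ be the indicator that observation $i$ belongs to sample $\mathbf X$, minus $n_1/N$. Define $Q=\sum_{(i,j)\in G}w_{ij}\xi_i\xi_j$. Direct expansion shows that the numerator of $\Zd$ is $\sum_is_i\xi_i$, and that the numerator of $\Zw$ is
\begin{equation}\label{eq:num}
Q+\Big(\frac{n_1}N-p\Big)\sum_is_i\xi_i+\frac{n_1n_2T}{N^2(N-1)}=Q+O\big(\sqrt{S_1/N}\big).
\end{equation}
Here we used $|n_1/N-p|\le1/(N-2)$ and $T\le\sqrt{kNS_1}$. Since $\sum_is_i^2\ge4T^2/N$, the second variance in \eqref{eq:var} is at most $S_1$. Under uniform labeling with any given sample sizes, it follows that
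\begin{equation}\label{eq:second}
EQ^2=O(S_1),\qquad E\Big(\sum_is_i\xi_i\Big)^2\le\sum_is_i^2.
\end{equation}

We need a normal approximation whose assumptions involve only the node totals. Its proof uses H\'ajek's coupling of simple random sampling with Bernoulli sampling \cite{Hajek}.

\begin{lemma}\label{le:clt}
Let $m\to\infty$ and $m_1/m\to\lambda$. Let $\xi_1,\dots,\xi_m$ be the centered indicators of a uniformly random subset of size $m_1$. Suppose $\sum_ia_i=0$ and $\|a\|\le1$. Suppose $b_{ij}=b_{ji}\ge0$ is nonzero for at most $km$ pairs $i<j$, with $b_{ii}=0$ and $\sum_{i<j}b_{ij}^2=1$. If
$$\epsilon=\max_i\Big(|a_i|+\sum_jb_{ij}\Big)\to0,$$
then the bounded Lipschitz distance between the law of
$$\Big(\theta^{-1}\sum_{i<j}b_{ij}\xi_i\xi_j,\ \theta^{-1/2}\sum_ia_i\xi_i\Big)$$
and $\mathcal N(\mathbf 0,\operatorname{diag}(1,\|a\|^2))$ tends to zero.
\end{lemma}

\begin{proof}
By passing to subsequences, assume that $\|a\|$ converges. Draw i.i.d.\ Bernoulli$(m_1/m)$ labels, with centered values $\eta_i$. Obtain the subset by flipping a uniformly chosen smallest set of labels that makes their sum $m_1$. The pairs $(\xi_i,\eta_i)$ are exchangeable and $P(\xi_1\ne\eta_1)\le m^{-1/2}$. Because $\sum_ia_i=0$, we get $E\{\sum_ia_i(\xi_i-\eta_i)\}^2=O(m^{-1/2})$.

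Let $\Delta_{ij}=\xi_i\xi_j-\eta_i\eta_j$. Both $E\Delta_{12}^2$ and $E\Delta_{12}\Delta_{13}$ are $O(m^{-1/2})$. The variable
$$2\sum_{i<j}\Delta_{ij}=\sum_i\eta_i^2-\sum_i\xi_i^2-\Big(\sum_i\eta_i\Big)^2$$
has second moment $O(m^2)$. Expanding that moment gives $E\Delta_{12}\Delta_{34}=O(m^{-3/2})$. Since $\sum_{i<j}b_{ij}\le\sqrt{km}$,
$$E\Big(\sum_{i<j}b_{ij}\Delta_{ij}\Big)^2\le E\Delta_{12}^2+2\epsilon\sqrt{km}\,|E\Delta_{12}\Delta_{13}|+km\,|E\Delta_{12}\Delta_{34}|\to0.$$
We may therefore replace $\xi$ by $\eta$.

Let $\mathbf A$ be the lower triangular part of $(b_{ij})$. Its row and column sums are at most $\epsilon$, so $\|\mathbf A\|_{\mathrm{op}}\le\epsilon$, while $\|\mathbf A\|_F=1$. For fixed $u$ and $v$,
$$u\sum_{i<j}b_{ij}\eta_i\eta_j+v\sum_ja_j\eta_j=\sum_j\eta_j\,(u\mathbf A\eta+va)_j$$
is a sum of martingale differences of size $O(\epsilon)$. Their conditional variances add up to $\Var(\eta_1)\|u\mathbf A\eta+va\|^2$. This quantity has mean $u^2\theta^2+v^2\theta\|a\|^2+o(1)$ and variance
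$$O\big(\|\mathbf A^\top\mathbf A\|_F^2+\|\mathbf A^\top a\|^2\big)=O(\epsilon^2).$$
The martingale central limit theorem \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device complete the proof.
\end{proof}

Now consider the alternative. Let $\mathcal F$ be generated by the pooled observations in random order, their cluster memberships, and the number of $\mathbf X$ labels in each cluster. The weights are $\mathcal F$-measurable. Given $\mathcal F$, the labels are uniformly arranged within each cluster.

On $\cC_c$ write $\xi_i=\xi_i'+\delta_c$, where $\delta_c$ is the cluster mean of the $\xi_i$. For $c\ge1$, $\delta_c$ converges in probability to a nonzero constant, since $\pi_c^X\ne\pi_c^Y$.

Let $m=|\cC_0|$. Every observation falls in the background with the same probability. So, given $m$ and the unlabeled background observations, the number of $\mathbf X$ labels in $\cC_0$ is hypergeometric. Under this conditioning,
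\begin{equation}\label{eq:zeta}
\zeta=\frac{m\delta_0}{\sqrt{\theta m(1-m/N)}}\xrightarrow{\mathcal D}\mathcal N(0,1).
\end{equation}
In particular $\delta_0=O_P(N^{-1/2})$.

Let $T_c$ and $s_i^{(c)}$ be the total weight and the node totals of the edges inside $\cC_c$. These edges contribute to $Q$ the amount
\begin{equation}\label{eq:split}
Q_c=\sum_{(i,j)\text{ inside }\cC_c}w_{ij}\xi_i'\xi_j'+\delta_c\sum_{i\in\cC_c}s_i^{(c)}\xi_i'+\delta_c^2T_c.
\end{equation}

\subsection{Proof of Lemma \ref{le:power}}

\emph{Part (a).} Let $w^0$ be the restriction of $w$ to the edges inside $\cC_0$ or, for the second claim, the weights in the statement. Extend $w^0$ by zero, and mark quantities computed from it with a superscript $0$. Then $\sum_{(i,j)\in G}|w_{ij}-w^0_{ij}|=o_P(\sqrt{S_1})$. Hence $S_1^0/S_1\xrightarrow{P}1$ and $s^0_{\max}=o_P(\sqrt{S_1})$.

Since $s^0$ vanishes outside $\cC_0$, the Cauchy--Schwarz inequality gives
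$$V^0\ge(1-m/N)\sum_i(s_i^0)^2\ge2(1-m/N)S_1^0.$$
Thus $V/V^0\xrightarrow{P}1$. Also $\sum_is_i^2\le2Ts_{\max}=o_P(\sqrt NS_1)$, and the same bound holds for $s^0$. By \eqref{eq:var} and \eqref{eq:num}, uniformly over all labelings,
\begin{equation}\label{eq:reduce}
\begin{split}
\Zw&=(1+o_P(1))\frac{Q^0}{\theta\sqrt{S_1^0}}+o_P(1),\\
\Zd&=(1+o_P(1))\frac{\sum_is_i^0\xi_i}{\sqrt{\theta V^0}}+o_P(1).
\end{split}
\end{equation}
Apply Lemma \ref{le:clt} on all $N$ nodes, with $a_i=(s_i^0-\bar s^0)/\sqrt{V^0}$ and $b_{ij}=w_{ij}^0/\sqrt{S_1^0}$. It shows that the permutation critical values converge in probability to the asymptotic ones.

Next consider the actual labels. In \eqref{eq:split}, with $c=0$ and the weights $w^0$, the last two terms are $o_P(\sqrt{S_1})$ by \eqref{eq:second} and $\delta_0=O_P(N^{-1/2})$. Let $\hat s$ be the mean of $s_i^0$ over $\cC_0$. Then
$$\sum_is_i^0\xi_i=\sum_{i\in\cC_0}(s_i^0-\hat s)\xi_i'+\hat sm\delta_0,\qquad
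V^0=\sum_{i\in\cC_0}(s_i^0-\hat s)^2+\hat s^2m\Big(1-\frac mN\Big).$$
Put $\rho=\hat s\sqrt{m(1-m/N)/V^0}\in[0,1]$, so that $\hat sm\delta_0/\sqrt{\theta V^0}=\rho\zeta$. Both $\rho$ and $\zeta$ are $\mathcal F$-measurable.

Apply Lemma \ref{le:clt} on $\cC_0$, conditionally on $\mathcal F$, with $a_i=(s_i^0-\hat s)/\sqrt{V^0}$. Here $\|a\|^2=1-\rho^2$. Together with \eqref{eq:zeta} and \eqref{eq:reduce}, this shows that every subsequential limit of $(\Zw,\Zd)$ has the form
$$\Big(U_1,\ \sqrt{1-\rho_*^2}\,U_2+\rho_*U_3\Big).$$
The variables $U_1,U_2,U_3$ are independent standard normal, and $\rho_*\in[0,1]$ may depend on $U_3$. The square of the second coordinate is at most $U_2^2+U_3^2$, which gives both power bounds.

For the second claim, $\rho$ is a function of $m$ and the unlabeled background observations. By \eqref{eq:zeta}, $\rho_*$ is then independent of $(U_1,U_2,U_3)$, and the limit is $\mathcal N(\mathbf 0,\mathbf I_2)$.

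\emph{Part (b).} By \eqref{eq:second}, applied within each cluster, the first term of \eqref{eq:split} is $O_P(\sqrt{S_1})$. For $c=0$ we have $\sum_i(s_i^{(0)})^2\le2NS_1$ and $T_0\le\sqrt{kNS_1}$, so $Q_0=O_P(\sqrt{S_1})$.

For $c\ge1$, the middle term of \eqref{eq:split} vanishes if the change is exclusive. Otherwise it is $O_P(\sqrt{s_{\max}T_\cC})=o_P(T_\cC)$. The edges between clusters have total weight at most $\sqrt{KS_1}$. Therefore
$$Q\ge\Big(\min_{c\ge1}\delta_c^2-o_P(1)\Big)T_\cC.$$
The numerator of $\Zw$ is thus nonzero w.h.p., so its permutation variance is positive. That variance is at most $S_1$, and hence $\Zw\xrightarrow{P}\infty$. Under permutation, $EM_R^2\le ES_R\le2$. By Markov's inequality the permutation critical values are bounded, and both tests are consistent.

\emph{Part (c).} By Lemma \ref{le:graph}(d), $S_1\asymp N$ and $\bar s\gtrsim1$. The mean of $s_i$ over $\cC$ is $O_P(N^{-1/2})$, so $V\gtrsim N$ w.h.p. Moreover $\sum_is_i^2\le O(N)+4T_\cC^2=O_P(N)$. Both variances in \eqref{eq:var} are therefore at least of order $N$ w.h.p.

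As in (b), $Q=Q_0+O(T_\cC)=O_P(\sqrt N)$. Similarly,
$$\sum_is_i\xi_i=\sum_{i\in\cC_0}s_i^{(0)}\xi_i'+2\delta_0T_0+O(T_\cC)=O_P(\sqrt N).$$
Thus $M_R^2\le S_R=O_P(1)$. This proves the claim for asymptotic critical values, which tend to infinity as $\alpha\to0$.

For permutation critical values, choose $A$ so that $S_R\le A^2$ and $T_\cC\le A\sqrt N$ hold together with probability at least $1/2$ for large $N$. On this event, for every labeling, the numerator of $\Zw$ is at least $Q_0-A\sqrt N-O(1)$. Its denominator is at most $\sqrt{kN}$. By Lemma \ref{le:clt} with $a=0$, the permutation law of $Q_0$ is asymptotically centered normal with variance of order $N$. The permutation probability that $\Zw>A$ is therefore at least some $\alpha_0>0$ for large $N$. On this event neither test rejects at a level below $\alpha_0$. \qed

\subsection{Proof of Theorem \ref{th:criterion}}

Since $\sum_{j\in\cC}r_j=k|\cC|$, we have
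\begin{equation}\label{eq:trivial}
\Lambda_B\ge\min(B,k|\cC|)\gtrsim\min(B,N).
\end{equation}
With Lemma \ref{le:graph}(b), a weighting of load at most $B$ thus has $T_\cC+s_{\max}\lesssim\Lambda_B$, and Lemma \ref{le:power}(a) applies.

For the capped weights, let $w^0$ be the capped weights of the background's own graph. Inside $\cC_0$, the weights $w$ and $w^0$ differ only on edges that meet one of at most $2K$ nodes. Their total difference is at most $4K\min(B,N)\lesssim\Lambda_B$, which gives complete masking. Part (b) follows from Lemma \ref{le:graph}(c) and Lemma \ref{le:power}(b). \qed

\section{Proof of Theorem \ref{th:iid}}\label{app:iid}

The main step is the following lemma. The Gaussian approximation of interpoint distances behind it goes back to Newman, Rinott and Tversky \cite{NRT}, who let $d\to\infty$ before the sample size. We need that approximation on the scale of moderate deviations.

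\begin{lemma}\label{le:exponent}
Let $\bZ_1,\dots,\bZ_n$ be i.i.d.\ from one component as in Assumption \ref{as:iid}, with kurtosis $\kappa$ and $n\asymp N$. If $0\le\gamma\le1$ and $1\le B=N^{\gamma+o(1)}$, then
$$\sum_{j=1}^n\min(r_j,B)=N^{\tau(\kappa,\gamma)+o_P(1)}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Standardize the coordinates. All moments are finite and $N\le d^{1/\epsilon_0}$, so w.h.p.\ none of the $nd$ coordinates exceeds $d^{1/20}$ in absolute value. We may condition each coordinate on this bound and standardize again, since standardizing does not change the neighbors. The coordinates are now i.i.d.\ copies of a variable $U$ with mean $0$, variance $1$, $|U|\le2d^{1/20}$, $EU^3=O(1)$ and $EU^4\to\kappa$.

Call a point $z$ in the support \emph{regular} if
$$\big|\|z\|^2/d-1\big|\le d^{-1/4}\quad\text{and}\quad\Big|\sum_lz_l\Big|\le d^{3/4}.$$
By Hoeffding's inequality, the probability that $\bZ_j$ is not regular decays faster than every power of $N$.

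\emph{Step 2: tail estimates.} Put $t=\sqrt{2\log N}$, $\sigma=2/\sqrt{\kappa-1}$ and $a=\sqrt{1+\sigma^2}$. Define
$$x_j=\frac{d-\|\bZ_j\|^2}{t\sqrt{(\kappa-1)d}},\qquad y_{ij}=\frac{2\langle\bZ_i,\bZ_j\rangle}{t\sqrt{(\kappa-1)d}}.$$
Then $\|\bZ_i-\bZ_j\|^2=2d-t\sqrt{(\kappa-1)d}\,(x_i+x_j+y_{ij})$. The nearest neighbors of $i$ are therefore the indices $j\ne i$ with the largest values of $x_j+y_{ij}$.

Kolmogorov's upper and lower exponential bounds \cite[Theorem 5.2.2]{Stout} have the following consequence. Suppose $\Sigma_N$ is a sum of independent centered variables that are uniformly $o(1/t)$, and $\Var(\Sigma_N)\to v>0$. Then for each fixed $z>0$,
$$P(\Sigma_N\ge zt)=N^{-z_+^2/v+o(1)}.$$
For $z\le0$ the same formula follows from the central limit theorem.

We apply this to $tx_j$, to $ty_{ij}$ given a regular $\bZ_j$, and to $t(x_j+y_{ij})$ given a regular $\bZ_i$. In each case the summands are $O(d^{-2/5})$. The limiting variances are $1$, $\sigma^2$ and $a^2$. The last follows from
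$$\sum_l\Var(1-U^2+2z_lU)=d(EU^4-1)+4\|z\|^2-4EU^3\sum_lz_l.$$
The estimates hold along every sequence of regular points, and hence uniformly over them. For fixed real $z$ we obtain
\begin{align}
P(x_j\ge z)&=N^{-z_+^2+o(1)},\label{eq:m1}\\
P(y_{ij}\ge z\mid\bZ_j)&=N^{-z_+^2/\sigma^2+o(1)},\label{eq:m2}\\
P(x_j+y_{ij}\ge z\mid\bZ_i)&=N^{-z_+^2/a^2+o(1)}.\label{eq:m3}
\end{align}

In this notation $\tau(\kappa,\gamma)=1-(a\sqrt{1-\gamma}-\sigma)_+^2$, which equals $1$ for $\gamma\ge a^{-2}$. The sum in the lemma is increasing in $B$ and at most $kn$. So it suffices to treat $\gamma\le a^{-2}$. Set
$$u=a-\sigma\sqrt{1-\gamma}\in[a-\sigma,1/a]\subset(0,1).$$
Expanding the squares gives
\begin{equation}\label{eq:identity}
\tau(\kappa,\gamma)=\gamma+1-u^2.
\end{equation}
Fix a small $\eta>0$.

\emph{Step 3: upper bound.} Given a regular $\bZ_i$, the number of $j\ne i$ with $x_j+y_{ij}\ge a-\eta$ is binomial. By \eqref{eq:m3}, its mean is at least a positive power of $N$. Let $\mathcal E$ be the event that all points are regular and that this number is at least $k$ for every $i$. Chernoff's bound shows that $\mathcal E$ holds w.h.p. On $\mathcal E$,
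$$r_j\le\#\{i\ne j:y_{ij}\ge a-\eta-x_j\}.$$
Now split the sum as
$$\sum_j\min(r_j,B)\le B\,\#\{j:x_j\ge u\}+\sum_{j:x_j<u}r_j.$$
By \eqref{eq:m1} and \eqref{eq:identity}, the first term has mean $N^{\tau(\kappa,\gamma)+o(1)}$.

For the second term, partition $(-\infty,u)$ into finitely many intervals $[v-\eta,v)$ with $0<v\le u$, and one interval $(-\infty,v)$ with $-\eta<v\le0$. By \eqref{eq:m1} and \eqref{eq:m2}, the expected contribution on $\mathcal E$ from the interval with right endpoint $v$ is at most
$$N^{2-(v-\eta)_+^2-(a-\eta-v)^2/\sigma^2+o(1)}=N^{\phi(v)+O(\eta)+o(1)},$$
where $\phi(v)=2-v_+^2-(a-v)^2/\sigma^2$. The function $\phi$ increases on $(-\infty,1/a]$, and $\phi(u)=\gamma+1-u^2$. Markov's inequality gives the upper bound, since $\eta$ is arbitrary.

\emph{Step 4: lower bound.} Let $J$ be the set of $j$ for which $\bZ_j$ is regular and $x_j\ge u+2\eta$. Its size is binomial, with mean $N^{1-(u+2\eta)^2+o(1)}\to\infty$. Condition on a value of $\bZ_j$ with $j\in J$, and put
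$$I_j=\{i\ne j:\bZ_i\text{ is regular and }y_{ij}\ge a-u-\eta\}.$$
By \eqref{eq:m2}, $|I_j|$ is binomial with mean $\mu_j=N^{1-(a-u-\eta)^2/\sigma^2+o(1)}$. Since $(a-u)^2/\sigma^2=1-\gamma$, we have $\mu_j/B\to\infty$ uniformly.

Every $i\in I_j$ has $x_j+y_{ij}\ge a+\eta$. Given also $\bZ_i$, the probability that some third index $l$ has $x_l+y_{il}\ge a+\eta$ is at most
$$N^{1-(a+\eta)^2/a^2+o(1)}=o(1),$$
by \eqref{eq:m3}. So the expected number of $i\in I_j$ whose nearest neighbor is not $j$ is $o(\mu_j)$. The inequalities of Markov and Chebyshev give $P(r_j\ge B\mid\bZ_j)\to1$, uniformly over values with $j\in J$.

Hence the expected number of $j\in J$ with $r_j<B$ is $o(E|J|)$. It follows that w.h.p.
$$\sum_j\min(r_j,B)\ge\tfrac12B\,E|J|=N^{\gamma+1-(u+2\eta)^2+o(1)}.$$
By \eqref{eq:identity}, letting $\eta\to0$ completes the proof.
\end{proof}

To prove Theorem \ref{th:iid}, condition on the cluster sizes and apply the lemma to $\cC_1,\dots,\cC_L$. The quantity $\sqrt{(1+\sigma^2)(1-\gamma)}-\sigma$ decreases in $\sigma$, so $\tau$ is nonincreasing in the kurtosis. The smallest kurtosis therefore determines the exponent of $\Lambda_B$.

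In case (a), $\tau(\kappa,\gamma)<1/2$, and $S_1\asymp N$ by Lemma \ref{le:graph}(d). Theorem \ref{th:criterion}(a) applies. In case (b), $\tau(\kappa,\gamma)>1/2$ and $S_1\le kN$. Also $\tau(\kappa,\gamma)>\gamma$, by \eqref{eq:identity} when $\gamma\le a^{-2}$ and because $\tau=1$ otherwise. Thus $B=o_P(\Lambda_B)$, and Theorem \ref{th:criterion}(b) applies. \qed

\section{Proofs of Corollaries \ref{co:two} and \ref{co:power}}\label{app:cor}

\subsection{Proof of Corollary \ref{co:two}}

Write $\tau=\tau(\kappa,0)$ and $\tau_0=\tau(\kappa_0,0)$. By \eqref{eq:tau}, the inequality in the statement is $2\tau>\tau_0$. The bounds in parts (b) and (c) of Appendix \ref{app:graph} apply to every cluster, including $\cC_0$. With Lemma \ref{le:exponent} they give
$$S_1\le T=N^{\max(\tau,\tau_0)+o_P(1)}.$$
If $2\tau>\tau_0$, consistency follows from Theorem \ref{th:criterion}(b).

For the converse it suffices, by Theorem \ref{th:criterion}(a), to show that $S_1\ge N^{\tau_0-o_P(1)}$. Fix a small $\gamma>0$ and put $B=N^\gamma$. In the background's own graph, let $T^{(B)}$ be the total capped weight, and let $e_B$ count the edges whose endpoint degrees are both at most $B$. Then
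$$N^{\tau_0+o_P(1)}=T^{(1)}\le e_B+T^{(B)}/B=e_B+N^{\tau(\kappa_0,\gamma)-\gamma+o_P(1)}.$$
By \eqref{eq:identity}, $\tau(\kappa_0,\gamma)-\gamma<\tau_0$. Thus $e_B\ge N^{\tau_0-o_P(1)}$. Finally $S_1\ge e_B/(B+K)^2$, and $\gamma$ is arbitrary. \qed

\subsection{Proof of Corollary \ref{co:power}}

For $D,B\ge1$ we have $D^{-\beta}\ge B^{-\beta}\min(1,B/D)$. Conversely, let $1/\eta$ be an integer and $D\le N$. The smallest $B\in\{1,N^\eta,N^{2\eta},\dots,N\}$ with $B\ge D$ satisfies $D^{-\beta}\le N^\eta B^{-\beta}\min(1,B/D)$. Take $D=\max(d_i,d_j)$ and sum over edges. Lemmas \ref{le:graph} and \ref{le:exponent} give
$$T_\cC=N^{g(\beta)+o_P(1)},\qquad g(\beta)=\max_{0\le\gamma\le1}\{\tau(\kappa,\gamma)-\beta\gamma\}.$$

Taking $\gamma=a^{-2}$ shows that $g(\beta)>1-\beta$, whereas $s_{\max}\le N^{1-\beta}$. By Lemma \ref{le:power}(b), the tests are consistent if $g(\beta)>1/2$.

If the background is low-dimensional, then $S_1\asymp N$ and $s_{\max}\le T_\cC+O(1)$. The weights inside $\cC_0$ differ from those of its own graph on only $O(1)$ edges. By Lemma \ref{le:power}(a), the change is completely masked if $g(\beta)<1/2$.

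If $\kappa<33$, then $g(\beta)\ge\tau(\kappa,0)>1/2$. Suppose $\kappa>33$. With $v=\sqrt{1-\gamma}$, we must maximize $1-(av-\sigma)^2-\beta(1-v^2)$ over $[\sigma/a,1]$. The unconstrained maximizer is $v=a\sigma/(a^2-\beta)$. Hence
$$g(\beta)=1-\frac{\beta(1-\beta)}{a^2-\beta}\quad\text{for }\beta\le a(a-\sigma),$$
and $g(\beta)=\tau(\kappa,0)<1/2$ for $\beta\ge a(a-\sigma)$. The function $g$ is convex and nonincreasing, with $g(0)=1$. So it crosses $1/2$ once, at the smaller root of $(2\beta-1)(1-\beta)=\sigma^2$. This root is $(3-\sqrt{1-8\sigma^2})/4=\beta^*(\kappa)$. \qed

\section{Proof of Theorem \ref{th:free}}\label{app:free}

\emph{Part (a).} For the capped weights, use \eqref{eq:trivial}, the bound $S_1\le kN$ and Theorem \ref{th:criterion}(b). For the second weighting,
$$T_\cC\ge\tfrac12k|\cC|\min\big(1,\sqrt{\omega_N/N}\big),$$
so $T_\cC/\sqrt N\to\infty$ and Lemma \ref{le:power}(b) applies. Also $s_i^2\le\omega_Nd_i$, and hence $V\le2kN\omega_N$. Each of $R_1^w$ and $R_2^w$ is a combination, with bounded coefficients, of the two statistics in \eqref{eq:var}. The variance bound follows.

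\emph{Part (b).} Fix a changed cluster. After translation its points are $\bZ_j=\varrho_j\Gamma_j$, where $\Gamma_j\sim\mathcal N(\mathbf 0_d,\mathbf I_d)$ and $\nu/\varrho_j^2\sim\chi^2_\nu$ are independent. Let $\varrho_{(1)}<\varrho_{(2)}<\cdots$ be the ordered scales. W.h.p., for all $i$ and $j$,
\begin{gather*}
\big|\langle\Gamma_i,\Gamma_j\rangle/d-I(i=j)\big|\le N^{-0.45},\qquad N^{-0.01}\le\varrho_j\le N^{0.35},\\
\varrho_{(k+2)}^2/\varrho_{(k+1)}^2\ge1+N^{-0.01}.
\end{gather*}
The first bound follows from Bernstein's inequality and $d\ge N$. The upper bound on $\varrho_j$ follows from $P(\varrho_j>N^{0.35})=O(N^{-0.35\nu})$ and $\nu\ge3$. The remaining bounds hold because the largest $k+2$ chi-squared variables are $O_P(\log N)$, and their spacings converge in distribution to positive variables.

On this event, uniformly over $i\ne j$,
$$\|\bZ_i-\bZ_j\|^2-\|\bZ_i\|^2=d\varrho_j^2\{1+O(N^{-0.09})\}.$$
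Every point therefore has its $k$ nearest neighbors among the $k+1$ points with the smallest scales. Thus $\Lambda_1\le L(k+1)$ w.h.p.

Apply Lemma \ref{le:graph}(b) with $B=\max(1,s_{\max})$. It gives $T_\cC\lesssim B\Lambda_1=O_P(\sqrt N)$, and Lemma \ref{le:power}(c) proves the first claim. If the two variances are $O_P(N)$, then $V=O_P(N)$ by \eqref{eq:var}. Hence $s_{\max}\le2k+\sqrt V=O_P(\sqrt N)$, which proves the second. \qed

\section{Proof of Theorem \ref{th:dim}}\label{app:dim}

\emph{Part (a).} The Kabatiansky--Levenshtein bound \cite{KL} states that $\mathcal K_d\le2^{0.4015d}$ for all large $d$. So $\mathcal K_d=O(N^{0.498})$ in the stated range. By Lemma \ref{le:graph}(d),
$$\Lambda_1\ge\frac{k|\cC|}{k\mathcal K_d}\gtrsim N^{0.502}.$$
Since $S_1\le kN$, Theorem \ref{th:criterion}(b) applies with $B=1$.

\emph{Part (b).} Choose $\lceil N^{0.48}\rceil$ centers at mutual distances at least $4$. To draw from $H$, pick a center uniformly. With probability $N^{-0.51}$, draw uniformly from the ball of radius $0.001$ about it. Otherwise draw uniformly from the unit sphere about it.

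Consider a cluster of order $N$ points drawn from $H$. By Chernoff's bound, w.h.p.\ each small ball contains more than $k$ points, and the balls contain $O(N^{0.49})$ points in total. A point in a ball then has its $k$ nearest neighbors in that ball. A point on a sphere has $k$ neighbors within distance $1.001$. So a point $j$ on a sphere can have $r_j\ge1$ only if another point of the same sphere lies within distance $1.001$ of it.

We use the standard bound for spherical caps; see \cite{Ball}. For $0\le b\le1/\sqrt2$, the cap $\{z:z_1\ge b\}$ of the unit sphere has normalized area at most $(1-b^2)^{d/2}$. Indeed, the cone joining it to the origin lies in the ball of radius $\sqrt{1-b^2}$ about $(b,0,\dots,0)$.

Take $b=1-1.001^2/2$. Two independent points of the same sphere are within distance $1.001$ with probability at most $0.751^{d/2}\le N^{-1.03}$. The expected number of such pairs is at most $N^{2-0.48-1.03}=N^{0.49}$. Hence $\Lambda_B=O_P(N^{0.49})$ for bounded $B$. Lemma \ref{le:graph}(d) and Theorem \ref{th:criterion}(a) complete the proof. \qed

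\end{document}
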